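# A SHORT PROOF OF THE $L^q$ RATE FOR LOCAL MEDIANS IN TIME SERIES PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\mathbf X_t,Y_t)$ be a stationary series in $\mathbf R^d\times\mathbf R$ whose strong mixing coefficients decay geometrically. Truong and Stone (1987) proved that local medians estimate a Lipschitz conditional median at the rate $n^{-1/(2+d)}$ in every $L^q$ norm, $1\le q<\infty$, on compact sets. We give a short proof that starts from the definition of the mixing coefficients and uses no moment expansion, coupling or quoted concentration inequality. It also dispenses with their assumption on the joint law of two predictors, and so covers prediction from several lagged values. Their pointwise rates and their $L^2$ rate for local averages follow after one further variance computation.

**Keywords.** Local medians, local averages, strong mixing, exponential inequality, rates of convergence.

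## 1. INTRODUCTION

Suppose that a response $Y_t$ is to be forecast from a vector $\mathbf X_t$ of $d$ predictors, such as the latest values of a series. Squared error loss calls for the conditional mean of $Y_t$, and absolute error loss calls for the conditional median. Either function can be estimated at $\mathbf x$ by collecting the observations whose predictors lie near $\mathbf x$ and taking the average, or the median, of their responses.

Truong and Stone (1987) showed in four theorems that these estimators converge as fast for strongly mixing data as for a random sample. The principal one, Theorem 4 below, gives the $L^q$ rate of the local median. Two things make it hard. The rate has no logarithmic factor, so it cannot be read off from the optimal uniform rate. Also, the responses need not have any moments, so errors on a tiny set of points could dominate the integral.

*Moment Approach vs Exponential Approach*

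The original proof bounds moments of every order of a local sum, by an induction over mixed products classified by the gaps between their time indices. It then establishes uniform consistency, introduces a second estimator built from truncated responses, and runs a separate tail calculation for that estimator.

Exponential moments would be more convenient, but strong mixing controls a covariance only in proportion to the size of the variables, and the exponential of a sum can be huge. We therefore cap the exponential at one. Adding a block of observations to the sum then costs at most three times a mixing coefficient, and a one-line recursion replaces the moment induction (Lemma 1).

The resulting bound involves a factor $\kappa(\mathbf w)$, which measures how often the predictors return to a small ball about $\mathbf w$. Mixing alone keeps $\kappa$ bounded in $L^q$ (Lemma 2). A single tail bound for the original estimator (Lemma 3) then gives both the uniform control and the rate.

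## 2. DEVELOPMENTS IN RATES OF CONVERGENCE

Stone (1982) determined the optimal global rates of nonparametric regression. For independent data, Truong (1989) attained them with local medians. Guerre and Sabbah (2012) attained them with local polynomial quantiles, using a uniform Bahadur representation. For time series, the report of Truong and Stone (1987) was followed by a journal article (1992) that also treats the uniform norm. Our numbering and comparisons refer to the report. Further moment bounds for mixing sequences are in Cox and Kim (1995). Kong, Linton and Xia (2010) obtained a uniform Bahadur representation under strong mixing, using coupling and bounded joint densities at all lags.

Inequalities of the type of Lemma 1 are well known. Those in Liebscher (1996) and Bosq (1998) rest on coupling blocks with independent copies, and those of Merlevède, Peligrad and Rio (2009) on a Cantor set construction. What Lemma 1 contributes is a short derivation. Its alternating blocks are Bernstein's classical device, and its covariance bound is a form of the inequality of Ibragimov (1962). The cap plays the part of the stopping time in martingale arguments such as that of Freedman (1975).

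In density estimation it is known that integrated risks can be bounded without conditions on joint densities. See Rio (2017, Chapter 1) for Mokkadem's $L^2$ bound under strong mixing, and Viennet (1997) and Dedecker and Merlevède (2017) for $L^p$ bounds under absolute regularity and related conditions. Lemma 2 is in the same spirit.

From Truong and Stone we keep the reduction of a median to a count, the use of an inner and an outer ball, and the integration of tail probabilities. The variance computation for Theorems 1–3 is essentially theirs and Robinson's (1983). None of their lemmas is assumed.

## 3. RATES FOR NONPARAMETRIC PREDICTION

Let $(\mathbf X_i,Y_i)$, $i\in\mathbf Z$, be strictly stationary. Write $\theta(\mathbf x)$ for the conditional mean or the conditional median of $Y_0$ given $\mathbf X_0=\mathbf x$. Fix a bounded open neighborhood $U$ of the origin in $\mathbf R^d$ and a compact set $C\subset U$. Below, $M_0$, $M_1$, $\epsilon_0$ are positive constants and $\nu>2$.

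ASSUMPTION 1. *$|\theta(\mathbf x)-\theta(\mathbf x')|\le M_0\|\mathbf x-\mathbf x'\|$ for $\mathbf x,\mathbf x'\in U$.*

ASSUMPTION 2. *$\mathbf X_0$ has a density whose values on $U$ lie in $[M_1^{-1},M_1]$.*

The next condition is needed only for the pointwise rates.

ASSUMPTION 3. *For $j\ge1$ and $\mathbf x\in U$, the law of $\mathbf X_j$ given $\mathbf X_0=\mathbf x$ has a density bounded by $M_1$ on $U$.*

The report states this condition for $j=1$ but applies it at every lag. Section 4 shows that the pointwise theorems can fail if it holds only for $j=1$. Local averages also require a moment.

ASSUMPTION 4. *$E(|Y_0|^\nu\mid\mathbf X_0=\mathbf x)$ is bounded on $U$.*

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by the series up to time $0$ and events $B$ determined by it from time $k$ on.

ASSUMPTION 5. *(i) $\sum_{j\ge N}\alpha(j)^{1-2/\nu}=O(N^{-1})$. (ii) $\alpha(N)=O(\rho^N)$ for some $\rho\in(0,1)$.*

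For medians, a lower bound on the conditional density takes the place of the moment.

ASSUMPTION 6. *For $\mathbf x\in U$, the law of $Y_0$ given $\mathbf X_0=\mathbf x$ has a density that is at least $M_1^{-1}$ on $(\theta(\mathbf x)-\epsilon_0,\theta(\mathbf x)+\epsilon_0)$.*

Put $r=1/(2+d)$, and choose bandwidths $\delta_n$ with $n^r\delta_n$ bounded away from zero and infinity. Let
$$I_n(\mathbf x)=\{1\le i\le n:\|\mathbf X_i-\mathbf x\|\le\delta_n\},\qquad N_n(\mathbf x)=\#I_n(\mathbf x).$$
The estimator $\hat\theta_n(\mathbf x)$ is the average, or a median, of the $Y_i$ with $i\in I_n(\mathbf x)$. Any measurable convention may be used when the median is not unique or $I_n(\mathbf x)$ is empty. We write $\|\cdot\|_q$ for the norm of $L^q(C)$ and $O_{pr}$ for order in probability.

The first two theorems concern the conditional mean and the local average.

THEOREM 1. *Under Assumptions 1–4 and 5(i), $\ |\hat\theta_n(\mathbf 0)-\theta(\mathbf 0)|=O_{pr}(n^{-r})$.*

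THEOREM 2. *Under Assumptions 1, 2, 4 and 5(ii), $\ \|\hat\theta_n-\theta\|_2=O_{pr}(n^{-r})$.*

The other two concern the conditional median and the local median.

THEOREM 3. *Under Assumptions 1–3, 5(i) and 6, $\ |\hat\theta_n(\mathbf 0)-\theta(\mathbf 0)|=O_{pr}(n^{-r})$.*

THEOREM 4. *Under Assumptions 1, 2, 5(ii) and 6,*
$$\|\hat\theta_n-\theta\|_q=O_{pr}(n^{-r}),\qquad 1\le q<\infty.$$

Theorems 2 and 4 are stronger than the originals, since they use no form of Assumption 3.

## 4. DISCUSSION

Removing Assumption 3 matters for forecasting. If $\mathbf X_t=(X_{t-d+1},\dots,X_t)$ and $d\ge2$, then $\mathbf X_0$ determines $d-1$ coordinates of $\mathbf X_1$, so the required conditional density does not exist. Theorems 2 and 4, as stated here, allow such predictors.

For a fixed $q\ge2d$, the proof of Theorem 4 also works when $\alpha(j)=O(j^{-\beta})$ with $\beta>q(q+d+2)/d$. One changes the block length in Section 5 to $m=\lceil\delta_n^{-d/q}\rceil$, and needs (5.1) only for $k=q$.

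The following example, which the proofs do not use, explains why Assumption 3 is stated for all lags. Take $U=(-1,1)$ and $\ell(x)=\lceil\log(1/|x|)\rceil$. Draw independent pairs $(x,y)$, where $x$ has density proportional to $1/\ell$ on $U$ and $y$ is an independent standard normal variable. Repeat each pair $\ell(x)$ times and take the stationary version of the resulting sequence. Its predictors are uniform on $U$. It mixes geometrically, because the run lengths are aperiodic and have exponential tails (Meyn and Tweedie, 1993, Chapter 15).

Now interleave two independent copies. The new series is stationary, has $X_0$ and $X_1$ independent, and satisfies Assumptions 1, 2 and 4–6 with $\theta=0$. The number $G$ of distinct pairs indexed by $I_n(0)$ has mean $O(1+n\delta_n/\log n)=o(\delta_n^{-2})$, and $P(G=0)\to0$ by (5.6) below. Given the predictors, the local average and the usual local median are translation equivariant functions of $G$ independent standard normal variables. Each is therefore the mean of those variables plus an independent term, and has density at most $G^{1/2}$. Hence $P(|\hat\theta_n(0)|\le s\delta_n)\to0$ for every $s$.

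## 5. PROOF OF THEOREMS

The complete proof of Theorem 4 consists of Lemmas 1–3 and the last proof of this section. The Appendix is used only for Theorems 1–3.

Write $\delta=\delta_n$ and $m=\lceil\log^2n\rceil$. Then $n\delta^d$ is of exact order $\delta^{-2}$, and under Assumption 5(ii)
$$e^{-c/(\delta m)}+n\alpha(m)=o(\delta^k)\qquad\text{for all }c,k>0.\tag{5.1}$$
We may suppose that $\mathbf 0\in C$. Take $n$ so large that $2\delta m\le1$ and all points within $2\delta$ of $C$ lie in $U$. The constants implied by $\lesssim$ do not depend on $n$, $j$, $s$, $t$ or the points $\mathbf w,\mathbf x\in C$. Suprema over $\mathbf x$ may be read in outer probability.

For $\mathbf w\in C$ put
$$K_i=K_i(\mathbf w)=1_{\{\|\mathbf X_i-\mathbf w\|\le2\delta\}},\qquad p_j(\mathbf w)=\delta^{-d}E(K_0K_j),\qquad \kappa(\mathbf w)=1+\sum_{j=1}^mp_j(\mathbf w).$$
Assumption 2 gives $p_j\le p_0\lesssim1$, so that $1\le\kappa\lesssim m$.

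**Lemma 1.** *Under Assumption 2 there is a constant $c>0$ such that, uniformly over $\mathbf w\in C$, real $s$, and variables $V_i=v(\mathbf X_i,Y_i)$ with $|V_i|\le K_i(\mathbf w)$,*
$$P\Big(\delta\sum_{i=1}^n(V_i-EV_i)\ge s\Big)\lesssim e^{-cs/\kappa(\mathbf w)}+n\alpha(m).$$

*Proof.* Cut $\{1,\dots,n\}$ into consecutive blocks $J$ of length $m$, the last possibly shorter. Put $Z_J=2c\delta\kappa^{-1}\sum_{i\in J}(V_i-EV_i)$. Then $|Z_J|\le4c\delta m\le2c$. Also
$$\operatorname{Var}\Big(\sum_{i\in J}V_i\Big)\le E\Big(\sum_{i\in J}K_i\Big)^2\lesssim|J|\,\delta^d\kappa,$$
so $\sum_JEZ_J^2\lesssim c^2n\delta^{d+2}\lesssim c^2$. Fix $c$ so small that $|Z_J|\le1$ and $\sum_JEZ_J^2\le1$.

Set $u=cs/\kappa$. The event in the lemma is $\sum_JZ_J\ge2u$, and on it the odd-numbered blocks or the even-numbered blocks contribute at least $u$. Let $Z_1,\dots,Z_L$ be the variables of one parity, in time order, and put
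$$T_l=Z_1+\dots+Z_l,\qquad R_l=\min(1,e^{T_l-u}),\qquad \xi_l=R_l1_{\{T_l<u\}},$$
with $T_0=0$. Then
$$R_{l+1}\le R_l+\xi_l\,(e^{Z_{l+1}}-1),\tag{5.2}$$
because the right side equals $e^{T_{l+1}-u}$ if $T_l<u$ and equals $1$ otherwise.

The variables $\xi_l\in[0,1]$ and $e^{Z_{l+1}}\in[0,3]$ depend on observations separated by a whole block. By the definition of $\alpha$,
$$\operatorname{Cov}(\xi_l,e^{Z_{l+1}})=\int_0^1\!\!\int_0^3\operatorname{Cov}\big(1_{\{\xi_l>y\}},1_{\{e^{Z_{l+1}}>z\}}\big)\,dz\,dy\le3\alpha(m).$$
Since $e^z-1\le z+z^2$ for $|z|\le1$, and $0\le\xi_l\le R_l$, taking expectations in (5.2) gives
$$ER_{l+1}\le(1+EZ_{l+1}^2)\,ER_l+3\alpha(m).$$
Now $R_0\le e^{-u}$ and $\prod_l(1+EZ_l^2)\le e$. Hence $P(T_L\ge u)\le ER_L\le e\,(e^{-u}+3n\alpha(m))$. Add the bounds for the two parities. ∎

**Lemma 2.** *Under Assumptions 2 and 5(ii), $\|\kappa\|_q\lesssim1$ for each $q\in[1,\infty)$.*

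*Proof.* Let $j\ge1$, and let $A$ be the event that $\mathbf X_0,\mathbf X_j\in U$ and $\|\mathbf X_0-\mathbf X_j\|\le4\delta$. Then $\int_CK_0K_j\,d\mathbf w\lesssim\delta^d1_A$.

Put $h=4\delta+\alpha(j)^{1/(2d)}\le3$. Cover $U$ by $O(h^{-d})$ balls of radius $h$, and then double their radii. On $A$, both $\mathbf X_0$ and $\mathbf X_j$ lie in $B\cap U$ for one of the doubled balls $B$. For each $B$ this has probability at most $P(\mathbf X_0\in B\cap U)^2+\alpha(j)$. Therefore
$$\int_Cp_j\lesssim P(A)\lesssim h^{-d}\big(h^{2d}+\alpha(j)\big)\lesssim\delta^d+\alpha(j)^{1/2}.\tag{5.3}$$
As $p_j^q\lesssim p_j$, the triangle inequality gives $\|\kappa\|_q\lesssim1+m\delta^{d/q}+\sum_j\alpha(j)^{1/(2q)}\lesssim1$. ∎

For the local median, put $D(\mathbf x)=\big(|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|-M_0\delta\big)_+$.

**Lemma 3.** *Under Assumptions 1, 2 and 6 there is a constant $c'>0$ such that, for $\mathbf w\in C$ and $0<t\le\epsilon_0$,*
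$$P\big(D(\mathbf x)>t\text{ for some }\mathbf x\in C\text{ with }\|\mathbf x-\mathbf w\|\le\delta^2\big)\lesssim e^{-c't/(\delta\kappa(\mathbf w))}+n\alpha(m).$$

*Proof.* By changing the sign of the responses, it suffices to treat upward errors. Let $B^\pm$ be the closed balls about $\mathbf w$ of radii $\delta\pm\delta^2$, and put
$$V_i=1_{\{\mathbf X_i\in B^+,\ Y_i>\theta(\mathbf X_i)+t\}}-\tfrac12\,1_{\{\mathbf X_i\in B^-\}}.$$
Suppose that $\hat\theta_n(\mathbf x)>\theta(\mathbf x)+M_0\delta+t$ for some $\mathbf x$ as in the statement. By Assumption 1, at least $N_n(\mathbf x)/2$ of the indices in $I_n(\mathbf x)$ satisfy $Y_i>\theta(\mathbf X_i)+t$. This also holds if $I_n(\mathbf x)$ is empty. The ball of radius $\delta$ about $\mathbf x$ contains $B^-$ and lies in $B^+$, so $\sum_iV_i\ge0$.

On the other hand, Assumption 6 gives $P(Y_0>\theta(\mathbf X_0)+t\mid\mathbf X_0)\le\frac12-t/M_1$ when $\mathbf X_0\in U$. Thus
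$$EV_i\le\tfrac12P(\mathbf X_0\in B^+\setminus B^-)-M_1^{-1}t\,P(\mathbf X_0\in B^+).$$
The two probabilities have exact orders $\delta^{d+1}$ and $\delta^d$, and $n\delta$ has exact order $\delta^{-d-1}$. So there are constants $a,b>0$ with $n\delta\,EV_i\le a-bt/\delta$, and $\sum_iV_i\ge0$ implies
$$\delta\sum_{i=1}^n(V_i-EV_i)\ge bt/\delta-a.\tag{5.4}$$
Apply Lemma 1, noting that $e^{ca/\kappa}\le e^{ca}$. ∎

**Proof of Theorem 1.** Put $S(\mathbf x)=\sum_{i\in I_n(\mathbf x)}[Y_i-\theta(\mathbf X_i)]$. When $N_n(\mathbf x)>0$, Assumption 1 gives
$$|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|\le M_0\delta+|S(\mathbf x)|/N_n(\mathbf x).\tag{5.5}$$
By Assumptions 2 and 4, Lemma A of the Appendix applies to both $S$ and $N_n$. At $\mathbf 0$ their standard deviations are therefore $O(\delta^{-1})$, while $ES(\mathbf 0)=0$ and $EN_n(\mathbf 0)\gtrsim\delta^{-2}$. By Chebyshev's inequality, $S(\mathbf 0)=O_{pr}(\delta^{-1})$, and $N_n(\mathbf 0)\ge\frac12EN_n(\mathbf 0)$ with probability tending to one. Now use (5.5). ∎

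**Proof of Theorem 2.** Cover $C$ by $O(\delta^{-d})$ balls $B$ of radius $\delta/2$ centered in $C$. The number of predictors in such a ball has mean $\mu_B\gtrsim\delta^{-2}$. Apply Lemma 1 with $V_i=-1_{\{\mathbf X_i\in B\}}$ and $s=\delta\mu_B/2$. By (5.1) and $\kappa\lesssim m$, with probability tending to one every $B$ contains at least $\mu_B/2$ predictors. Hence, for some $c_1>0$,
$$P\big(N_n(\mathbf x)\ge c_1\delta^{-2}\text{ for all }\mathbf x\in C\big)\to1.\tag{5.6}$$
Lemma A(ii) gives $E\|S\|_2^2\lesssim\delta^{-2}$, and the theorem follows from (5.5) and (5.6). ∎

**Proof of Theorem 3.** Fix $s>a/b$. For large $n$, take $\mathbf w=\mathbf x=\mathbf 0$ and $t=s\delta$ in the proof of Lemma 3. An upward error exceeding $(M_0+s)\delta$ implies (5.4). By Lemma A(i) and Chebyshev's inequality, this event has probability $\lesssim(bs-a)^{-2}$. Downward errors are symmetric. Let $s\to\infty$. ∎

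**Proof of Theorem 4.** Cover $C$ by $O(\delta^{-2d})$ balls of radius $\delta^2$ centered in $C$, and apply Lemma 3 to each with $t=\epsilon_0$. By (5.1) and $\kappa\lesssim m$, with probability tending to one $D\le\epsilon_0$ on all of $C$.

Next apply Lemma 3 with $\mathbf x=\mathbf w$:
$$E\min(D(\mathbf w),\epsilon_0)^q=\int_0^{\epsilon_0}qt^{q-1}P(D(\mathbf w)>t)\,dt\lesssim\delta^q\kappa(\mathbf w)^q+n\alpha(m).$$
By Lemma 2 and (5.1), the integral of the right side over $C$ is $O(\delta^q)$. Markov's inequality gives $\|\min(D,\epsilon_0)\|_q=O_{pr}(\delta)$, and hence $\|D\|_q=O_{pr}(\delta)$. Since $|\hat\theta_n-\theta|\le M_0\delta+D$, the theorem is proved. ∎

## APPENDIX

Here we quote one standard fact, Davydov's covariance inequality (Hall and Heyde, 1980, Corollary A.2). If $V_i=v(\mathbf X_i,Y_i)$, $\nu>2$ and $E|V_0|^\nu<\infty$, then
$$|\operatorname{Cov}(V_0,V_j)|\le8\,(E|V_0|^\nu)^{2/\nu}\alpha(j)^{1-2/\nu}.$$

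**Lemma A.** *Let Assumption 2 hold. For $\mathbf w\in C$, let $V_i=v_n(\mathbf w,\mathbf X_i,Y_i)$ vanish when $K_i(\mathbf w)=0$ and satisfy $E|V_0|^\nu\lesssim\delta^d$. Put $\sigma^2(\mathbf w)=\delta^2\operatorname{Var}(\sum_{i=1}^nV_i)$.*

*(i) Under Assumptions 3 and 5(i), $\sigma^2(\mathbf w)\lesssim1$.*

*(ii) Under Assumption 5(ii), $\int_C\sigma^2(\mathbf w)\,d\mathbf w\lesssim1$.*

*Proof.* Put $\gamma=1-2/\nu$. For $j\ge0$, stationarity and Hölder's inequality give
$$\operatorname{Cov}(V_0,V_j)\le E(V_0V_jK_0K_j)\le(E|V_0|^\nu)^{2/\nu}(\delta^dp_j)^\gamma\lesssim\delta^dp_j^\gamma.$$
Use this bound for $j\le N$ and Davydov's inequality for $j>N$. Since $n\delta^{d+2}\lesssim1$, uniformly in $N$,
$$\sigma^2(\mathbf w)\lesssim1+\sum_{j=1}^Np_j(\mathbf w)^\gamma+\delta^{-d\gamma}\sum_{j>N}\alpha(j)^\gamma.$$
For (i), Assumption 3 gives $p_j\lesssim\delta^d$ for $j\ge1$, and the choice $N=\lceil\delta^{-d\gamma}\rceil$ makes each term bounded.

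For (ii), take $N=m$, so that the last term tends to zero. Jensen's inequality and (5.3) give $\int_Cp_j^\gamma\lesssim\delta^{d\gamma}+\alpha(j)^{\gamma/2}$, and the sum of these bounds over $j\le m$ is bounded. ∎
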